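# A Short Privacy Proof for a Repaired ShadowDP

Claude

*Autonomous unpublished manuscript*

## Abstract

ShadowDP (Wang, Ding, Wang, Kifer and Zhang, PLDI 2019) translates a randomized program into a non-probabilistic one with an explicit privacy cost. Its main theorem says that a cost of at most $\epsilon$ implies $\epsilon$-differential privacy. As printed, this is false: we give a five-line, loop-free counterexample.

We prove a corrected theorem with three short lemmas. It requires local amendments concerning loops, distance bookkeeping, termination of inserted code, and noise shifts. With these, every verified program satisfies the privacy inequality with factor $Ke^\epsilon$, whenever its noise alignment is at most $K$-to-one. The factor $K$ cannot be lowered in general. If selectors mention only source variables and agree in the original and aligned executions, then $K=1$ and the original conclusion holds. All benchmarks of the ShadowDP paper have such selectors.

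## 1 Introduction

Privacy proofs for even small algorithms are easy to get wrong, which has led to tools that check them mechanically. LightDP [10] checks a *randomness alignment*: a change of noise that makes a run on an adjacent input give the same output. ShadowDP [9] adds a *shadow execution*, which runs on the adjacent input with unchanged noise. At any sampling command, a *selector* may discard the alignment built so far, continue from the shadow, and reset the privacy cost.

The guarantee behind ShadowDP is Theorem 2 of [9]. Its proof uses eleven lemmas and an intermediate theorem, and carries three probability inequalities through a structural induction. One of the lemmas says that alignments are injective. That lemma is false, and so is the theorem, so we cannot prove the statement as printed. We prove a corrected statement for the whole language, including unbounded loops and arbitrary selectors.

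Our contributions are:

1. A counterexample to the printed theorem, for both discrete and continuous noise (Section 2.3).
2. A short proof, for the amended rules of Section 4, of the bound $Ke^\epsilon$ for alignments that are at most $K$-to-one (Section 5). It gives $\epsilon$-privacy whenever the alignment is injective, as [9] claimed it always is. The argument about program execution is deterministic, and probability enters through one change of variables.
3. A sufficient condition for $K=1$, checkable by one assertion per sampling command, and examples showing that the factor $K$ is needed without it (Sections 5 and 6).

Our statements concern the formal system of [9]. We have not tested its implementation.

## 2 Preliminaries and Illustrating Example

### 2.1 Differential Privacy

**Definition 1 (Differential privacy [5]).** A program $P$ is $\epsilon$-differentially private if, for all adjacent inputs $a,a'$ and all measurable sets $E$ of outputs,
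$$\Pr[P(a)\in E]\le e^\epsilon\Pr[P(a')\in E].$$

Noise takes values in $G$, which is either a lattice $\gamma\mathbb Z$ with counting measure or $\mathbb R$ with Lebesgue measure. The formal semantics of [9] is discrete, and in that case every integral below is a sum. The Laplace density $\mu_r(v)\propto e^{-|v|/r}$ satisfies
$$\mu_r(v)\le e^{|d|/r}\mu_r(v+d)\qquad(v,d\in G).\tag{1}$$

### 2.2 Randomness Alignment

ShadowDP relates an original execution on $a$ to two executions on $a'$, the aligned one ($\circ$) and the shadow one ($\dagger$). A sampling command
$$\eta:=\mathsf{Lap}\ r,\ S,\ n$$
carries a selector $S$ and a shift $n$. When the original draws $v$, the shadow draws $v$ and the aligned execution draws $v+n$, at cost $|n|/r$. If $S$ evaluates to $\dagger$, the aligned execution is first replaced by the shadow and all earlier cost is forgotten. We call this a *switch*.

### 2.3 A Counterexample

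Let the adjacent inputs $x,x'$ range over $\{-1,0\}$. Both distance variables of $x$ hold $\hat x=x'-x$. Consider:

```
η1 := Lap r, ∘, x̂;
η2 := Lap r, (η1 > 0 ? † : ∘), 0;
out := 0;
if (η1 > x) then (if (η1 ≤ 1) then out := 1);
return out
```

This program is well typed, both under the printed rules of [9] and under those of Section 4. Neither shift depends on the value being drawn, so the injectivity checks pass, and `out` has aligned distance $0$. The cost is at most $1/r$.

The generated assertions say that each guard agrees in the original and aligned executions. They always hold:

- If $\eta_1>0$, its aligned value is $\eta_1$. The outer guard is true in both executions, and the inner guard is unchanged.
- If $\eta_1\le0$, its aligned value is $\eta_1+\hat x\le1$. Both sides of the outer guard move by $\hat x$, and the inner guard is true in both executions.

Theorem 2 of [9] therefore declares the program $(1/r)$-private. But it returns $1$ exactly when $\eta_1\in(x,1]$. The probabilities for $x=-1$ and $x=0$ have ratio $2$ when $G=\mathbb R$, and $1+e^{1/r}$ when $G=\mathbb Z$. For $r=2$, both exceed $e^{1/r}$.

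The failing step is Lemma 2 (Injectivity) of [9]. For $x=-1$ and $x'=0$, the draws $\eta_1=0$ and $\eta_1=1$ are both aligned to $1$, the first by a shift and the second by a switch.

### 2.4 Approach Overview

Only the *last* switch of a run matters. If it occurs at draw $k$, the aligned execution is simply the source program on $a'$ with noise
$$(v_1,\dots,v_{k-1},\ v_k+d_k,\dots,v_\ell+d_\ell),$$
where $d_i$ is the value of the $i$-th shift. For fixed $k$ this map is triangular, hence injective. Collisions can occur only between different values of $k$, and they disappear if the aligned run reveals $k$.

## 3 ShadowDP: Syntax and Semantics

### 3.1 Syntax

A program is $P=(c;\mathsf{return}\ e)$, where
$$\begin{aligned}
c::={}&\mathsf{skip}\mid x:=e\mid \eta:=\mathsf{Lap}\ r,S,n\mid c_1;c_2\\
&\mid\mathsf{if}\ b\ \mathsf{then}\ c_1\ \mathsf{else}\ c_2\mid\mathsf{while}\ b\ \mathsf{do}\ c,\\
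S::={}&\circ\mid\dagger\mid b\,?\,S_1:S_2.
\end{aligned}$$
Expressions are built from constants and variables by arithmetic, comparison, negation, the ternary operator, list construction and indexing. We take these operations to be total. The annotations $S$ and $n$ are evaluated just after the draw and do not affect the source program.

### 3.2 Semantics

A *tape* is a finite sequence $h=(v_1,\dots,v_\ell)$ in $G$, with each $v_i$ labelled by a scale $r_i$ occurring in $P$. Its weight is $w(h)=\prod_i\mu_{r_i}(v_i)$. It is a *terminating tape of $a$* if it lists exactly the draws of a terminating run on $a$.

Let $T(a,E)$ be the set of terminating tapes of $a$ with output in $E$. Unfolding the standard semantics [7] gives
$$\Pr[P(a)\in E]=\int_{T(a,E)}w.\tag{2}$$
Here we sum over lengths and labels and integrate over $G^\ell$. Nonterminating runs contribute nothing. There are countably many finite control paths, and along each one all program values are Borel functions of the draws.

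## 4 ShadowDP: Type System

We compose the two translation stages of [9] into one. Section 4.4 lists our amendments.

### 4.1 Notations and Expressions

A target memory $m$ holds the source variables, distance variables $\hat x^\circ,\hat x^\dagger$, and a cost $\mathbf v_\epsilon$ that no annotation mentions. As in [9], the precondition $\Psi$ is an invariant of execution.

For $s\in\{\circ,\dagger\}$, an environment $\Gamma$ gives each source variable a distance $\Gamma^s(x)$. This is an expression or the symbol $*$, which evaluates as $\hat x^s$. The aligned and shadow *views* of $m$ are the source memories
$$m^s(x)=[\![x+\Gamma^s(x)]\!]_m,$$
always taken with the environment of the current program point. Distances act entrywise on lists, and Booleans have distance $0$. Let $e^s$ be $e$ with every $x$ replaced by $x+\Gamma^s(x)$, so that $[\![e^s]\!]_m=[\![e]\!]_{m^s}$.

The judgment $\Gamma\vdash e:\langle n^\circ,n^\dagger\rangle$ assigns distances to expressions:

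- Constants have distances $0$, variables have those in $\Gamma$, and $\pm$ acts componentwise.
- Products, quotients and negations require operands of distances $0$, and have distances $0$.
- A comparison has distances $0$. It requires $\Psi$ to imply that adding the aligned distances to its two sides preserves its truth value, and likewise for the shadow distances.
- A ternary requires a typed condition and arms of equal type, which it inherits.
- $e_1::e_2$ requires $e_1$ to have the entry type of $e_2$, and has the type of $e_2$. Indexing requires an index of distances $0$, and yields the distances of the entry.

### 4.2 Commands

The judgment $pc\vdash\Gamma\{c\rightharpoonup t\}\Gamma'$ translates $c$ into $t$. The flag $pc$ is $\bot$ where the shadow must follow the original control flow, and $\top$ elsewhere. Skip and sequencing have the usual rules.

The join $\Gamma_1\sqcup\Gamma_2$ keeps equal distances and replaces unequal ones by $*$. If $\Delta$ arises from $\Gamma$ by changing some distances to $*$, the *promotion* $\mathrm{up}(\Gamma,\Delta)$ simultaneously performs $\hat x^s:=\Gamma^s(x)$ for those entries. Promotions may be inserted between commands. A distance expression may also be simplified to one of equal value, which changes no view.

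**Assignment.** Let $\Gamma\vdash e:\langle n^\circ,n^\dagger\rangle$. Under $\bot$, the command $x:=e$ is kept and $x$ gets distances $\langle n^\circ,n^\dagger\rangle$. Under $\top$, $x$ is numeric, it gets $\langle n^\circ,*\rangle$, and the translation is
$$\hat x^\dagger:=x^\dagger-e;\quad x:=e.$$

**Conditional.** Put $pc'=\bot$ if $pc=\bot$ and $\Psi\Rightarrow(b\Leftrightarrow b^\dagger)$, and $pc'=\top$ otherwise. Let $pc'\vdash\Gamma\{c_i\rightharpoonup t_i\}\Gamma_i$. The final environment is $\Delta=\Gamma_1\sqcup\Gamma_2$, and the translation is
$$\begin{aligned}
\mathsf{if}\ b\ &\mathsf{then}\ (\mathsf{assert}\ b^\circ;\ t_1;\ \mathrm{up}(\Gamma_1,\Delta))\\
&\mathsf{else}\ (\mathsf{assert}\ \neg b^\circ;\ t_2;\ \mathrm{up}(\Gamma_2,\Delta)).
\end{aligned}$$

**Loop.** Let $\Delta=\Gamma\sqcup\Gamma_f$ and $pc'\vdash\Delta\{c\rightharpoonup t\}\Gamma_f$, with $pc'$ computed as above under $\Delta$. The final environment is $\Delta$, and the translation is
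$$\mathrm{up}(\Gamma,\Delta);\ \mathsf{while}\ b\ \mathsf{do}\ (\mathsf{assert}\ b^\circ;\ t;\ \mathrm{up}(\Gamma_f,\Delta));\ \mathsf{assert}\ \neg b^\circ.$$

**Shadow copy.** A conditional or loop with $pc=\bot$ and $pc'=\top$ is a *split block*. Its translation is followed by a copy of the source block in which, under $\Delta$, each guard $b$ becomes $b^\dagger$ and each $x:=e$ becomes $\hat x^\dagger:=e^\dagger-x$. Every such $x$ has $\Delta^\dagger(x)=*$, because assignment under $\top$ creates this $*$ and no rule under $\top$ removes it.

**Sampling.** This rule requires $pc=\bot$. Write $S(p,q)$ for the expression equal to $p$ when $S$ evaluates to $\circ$, and to $q$ otherwise. The translation is
$$\mathsf{havoc}\ \eta;\quad \mathbf v_\epsilon:=S(\mathbf v_\epsilon,0)+|n|/r.$$
The variable $\eta$ gets $\langle n,0\rangle$, and every other $x$ gets $\langle S(\Gamma^\circ(x),\Gamma^\dagger(x)),\Gamma^\dagger(x)\rangle$.

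For each $m$ satisfying $\Psi$, the map $f(v)=v+[\![n]\!]_{m[\eta\mapsto v]}$ must be an injection $G\to G$ with
$$\int_G F\circ f\le\int_G F\qquad\text{for all measurable }F\ge0.\tag{3}$$
On a lattice, (3) follows from injectivity. The same is true on $\mathbb R$ if $\eta$ occurs in $n$ only inside conditions, since $f$ then translates finitely many pieces onto disjoint sets.

**Return.** The returned expression must have aligned distance $0$.

**Well-formedness.** A *step* is a promotion, a translated assignment, an assignment of a shadow copy, or a translated sampling command. A distance that a step passes on to the next environment must not mention a variable that the step writes. This covers retained old distances and the stored distances of an assigned expression. It does not cover a $*$ whose variable the step itself sets, or the annotations $S,n$ of the current draw.

### 4.3 Target Language

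Programs are typed under $\bot$. Inputs $a,a'$ are *adjacent* if some initial target memory satisfying $\Psi$ has source part $a$, both views equal to $a'$, and $\mathbf v_\epsilon=0$. The equality of the two views is the hypothesis $\Gamma_1^\circ=\Gamma_1^\dagger$ of [9].

We run the target on a tape by letting each `havoc` read the next entry. Inserted code writes no source variable, so the source variables follow the run of $P$ on $a$.

**Definition 2 (Verified).** A well-typed program is *verified with bound $\epsilon$* if, from each such initial memory and on each terminating tape of $a$, its target terminates, fails no assertion, and ends with $\mathbf v_\epsilon\le\epsilon$.

### 4.4 Amendments to the Printed System

None of these changes affects the counterexample of Section 2.3.

1. **Loops.** We treat the guard under $\Delta$ and assert its negation on exit. The printed rule accepts `i:=0; while (i<x) i:=i+1; return i` at cost $0$ when $x$ has distances $\langle1,1\rangle$.
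2. **Bookkeeping.** Assignment under $\top$ uses the shadow distance of $x$, as in the appendix of [9], where the printed rule has that of $e$. Promotions are simultaneous and also initialize shadow distances under $\top$. Well-formedness covers every step.
3. **Termination.** Definition 2 requires inserted shadow loops to terminate, which Lemma 1 of [9] tacitly assumes. This is automatic if split blocks contain no loops.
4. **Shifts.** Discrete shifts must stay in the lattice, and continuous shifts must satisfy (3). Injectivity alone is not enough on $\mathbb R$. For $x=-1$, $x'=0$ in Section 2.3, one could avoid switching by translating $(-\infty,-1]$ by $1$, compressing $(-1,1]$ linearly onto $(0,1]$, and fixing the rest. This is injective and costs at most $1/r$.

## 5 Soundness

Fix a program verified with bound $\epsilon$, and an initial memory for adjacent inputs $a,a'$. We first record what each step does to the views.

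**Lemma 1 (Steps).** *Steps act on the views as follows, where an assignment to a view is evaluated in that view.*

| Step | Aligned view | Shadow view |
|---|---|---|
| promotion | unchanged | unchanged |
| $x:=e$ under $\bot$ | $x:=e$ | $x:=e$ |
| $x:=e$ under $\top$ | $x:=e$ | unchanged |
| $x:=e$ in a shadow copy | unchanged | $x:=e$ |
| draw $v$, with selector value $s$ and shift $d$ | becomes $m^s[\eta\mapsto v+d]$ | becomes $m^\dagger[\eta\mapsto v]$ |

*Proof.* If $\Gamma\vdash e:\langle n^\circ,n^\dagger\rangle$, then
$$[\![e+n^s]\!]_m=[\![e]\!]_{m^s}.\tag{4}$$
This follows by induction on $e$. It is immediate for constants and variables, holds by linearity for $\pm$, holds entrywise for $::$, and is the premise for comparisons. In the other cases the operands, condition or index have distance $0$, and so agree in $m$ and $m^s$.

By well-formedness, distances passed on by a step keep their values, so we need only inspect the entries that it sets. A promotion stores the value that the distance already had. Equation (4) gives the second row and the aligned entry of the third. In the third row, the new shadow value of $x$ is $e+(x^\dagger-e)=x^\dagger$. In the fourth, it is $x+(e^\dagger-x)=e^\dagger$. The last row restates the environment produced by sampling. ∎

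**The alignment.** Suppose the target has read $h=(v_1,\dots,v_\ell)$, with shift values $d_1,\dots,d_\ell$. Let $\kappa(h)$ be the index of the last switch, or $1$ if there is none. With $k=\kappa(h)$, and keeping the scale labels, put
$$\phi(h)=(v_1,\dots,v_{k-1},\ v_k+d_k,\dots,v_\ell+d_\ell).$$

**Lemma 2 (Replay).** *If $h$ is a terminating tape of $a$, then $\phi(h)$ is a terminating tape of $a'$ with the same output, and*
$$w(h)\le e^\epsilon w(\phi(h)).$$
*Just after each draw $i\ge\kappa(h)$, the memory of this run on $a'$ is the aligned view of the target.*

*Proof.* Follow the target run on $h$, treating a split block together with its shadow copy as one move. Let $g$ be the tape read so far. We maintain this invariant:

> The source program on $a'$ reaches the current program point with memory $m^\dagger$ by reading $g$, and with memory $m^\circ$ by reading $\phi(g)$.

Initially both views are $a'$. There are four kinds of move.

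- *Promotion or assignment under $\bot$.* Apply the first two rows of Lemma 1.

- *Guard with $pc'=\bot$.* The assertion gives the guard the same value in $m^\circ$ as in $m$, and the definition of $pc'$ does so for $m^\dagger$. Both source runs therefore take the target's branch. This includes entering and leaving loops.

- *Split block.* It contains no sampling. During its translation the shadow view is unchanged, while the aligned view executes the source block: assignments by the third row, and guards by the assertions. During the shadow copy the aligned view is unchanged, while the shadow view executes the source block: assignments by the fourth row, and guards because $[\![b^\dagger]\!]_m=[\![b]\!]_{m^\dagger}$. Each view has thus executed the block once.

- *Draw $v$ with shift $d$.* Both source runs are at this sampling command. The new shadow run is the old one extended by $v$. The new aligned run is the run chosen by the selector, extended by $v+d$. Its tape is $(\phi(g),v+d)$ if the selector is $\circ$, and $(g,v+d)$ if it is $\dagger$. In both cases this is $\phi(g,v)$. The last row gives the required memories.

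At the end, the returned expression has aligned distance $0$, so the outputs agree by (4). For $i\ge\kappa(h)$, the tape $\phi(v_1,\dots,v_i)$ is a prefix of $\phi(h)$, so the invariant gives the claim about memories.

Finally, each switch resets the cost. Its final value is therefore $\sum_{i\ge\kappa(h)}|d_i|/r_i$, which is at most $\epsilon$. Multiplying the inequalities (1) gives the weight bound. ∎

Next we hold the position of the last switch fixed. Given $v_1,\dots,v_{i-1}$, let $f_i$ be the map $f$ of the next sampling command that the target reaches, or the identity if there is none. Define $\phi_k$ on all tapes by keeping $v_i$ for $i<k$ and replacing it by $f_i(v_i)$ for $i\ge k$. Then $\phi(h)=\phi_{\kappa(h)}(h)$.

**Lemma 3 (Change of Variables).** *Each $\phi_k$ is injective, and $\int F\circ\phi_k\le\int F$ for every measurable $F\ge0$ on tapes.*

*Proof.* The map preserves lengths and labels, so fix them. Each $f_i$ is injective and is determined by the earlier draws. Hence $v_1,v_2,\dots$ can be recovered in order from the image.

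The draw $v_\ell$ affects only the last coordinate of the image. Integrate over it first, and use (3) to replace $f_\ell(v_\ell)$ by a free integration variable. Now $v_{\ell-1}$ affects only its own coordinate. Repeat down to $v_k$, using Tonelli's theorem. ∎

**Definition 3 (Stable selectors).** The selectors are *stable* if they mention only source variables and, in the runs of Definition 2, each has the same value in $m$ and $m^\circ$ just after its draw.

This agreement can be checked by inserting $\mathsf{assert}\ (S=S^\circ)$ after each sampling command.

**Theorem 1 (Privacy).** *Let $P$ be well typed under the rules of Section 4 and verified with bound $\epsilon$, and let $a,a'$ be adjacent. If $\phi$ is at most $K$-to-one on the terminating tapes of $a$, then for every measurable $E$,*
$$\Pr[P(a)\in E]\le Ke^\epsilon\Pr[P(a')\in E].$$
*Moreover:*

1. *If $\kappa$ takes finitely many values on these tapes, their number is a valid choice of $K$.*
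2. *If the selectors are stable, then $K=1$ is valid, so $P$ is $\epsilon$-differentially private.*

*Proof.* Let $T_k=\{h\in T(a,E):\kappa(h)=k\}$ and $I_k=\phi_k(T_k)$. The set $I_k$ is measurable, because an injective Borel map between Euclidean spaces sends Borel sets to Borel sets [6, Theorem 15.1]. By Lemma 2, $I_k\subseteq T(a',E)$. By hypothesis, no tape lies in more than $K$ of the sets $I_k$. Lemmas 2 and 3 give
$$\int_{T(a,E)}w\ \le\ e^\epsilon\sum_k\int_{T_k}w\circ\phi_k\ \le\ e^\epsilon\sum_k\int_{I_k}w\ \le\ Ke^\epsilon\int_{T(a',E)}w.$$
By (2), this is the required inequality.

Since each $\phi_k$ is injective, distinct tapes with the same image have distinct values of $\kappa$. This proves item 1.

For item 2, evaluate the selectors along the source run on $a'$ with tape $\phi(h)$. By Lemma 2 and stability, from draw $\kappa(h)$ onward they have the same values as in the target run on $h$. So $\kappa(h)$ is the last draw of this source run whose selector is $\dagger$, or $1$ if there is none. Thus $\phi(h)$ determines $\kappa(h)$, and hence $h$. ∎

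If every selector is $\circ$, [9] omits the shadow code. The proof covers this optimization: delete the shadow view and the flag $pc$ throughout, since the aligned run uses the shadow only at a switch.

## 6 Case Studies

### 6.1 The ShadowDP Benchmarks

In Report Noisy Max, the selector is $\Omega\,?\,\dagger:\circ$ and the next command branches on $\Omega$. The assertions of that conditional already say that $\Omega$ agrees in $m$ and $m^\circ$, so stability needs no new check. The Sparse Vector and summation benchmarks of [9] use only the constant selector $\circ$, which is stable.

In all these programs, a shift mentions its fresh sample only inside a condition. Hence (3) follows from the existing injectivity check, even for continuous noise.

### 6.2 Sharpness

**Proposition 1.** *Let $G$ be $\mathbb R$ or $\mathbb Z$. For every integer $K\ge2$ and every $r>0$, some program with $K$ draws is verified with bound $(K-1)/r$, yet has an output whose probabilities on two adjacent inputs have ratio at least $K$.*

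*Proof.* Use the inputs of Section 2.3. Draw $\eta_1,\dots,\eta_K$ at scale $r$, with shift $\hat x$ for $i<K$ and shift $0$ for $i=K$. Let draw $i$ switch exactly when all earlier draws are positive. Then $\kappa$ is the first $k<K$ with $\eta_k\le0$, or $K$ if there is none. The cost is at most $(K-1)/r$.

Using one conditional, with connectives encoded by ternaries, return $1$ if $(\eta_1,\dots,\eta_{K-1})$ lies in
$$A_x=\bigcup_{k=1}^K(0,1]^{k-1}\times(x,x+1]^{K-k},$$
and $0$ otherwise. The guard agrees in the aligned execution. This is clear if $x=x'$, which leaves two cases.

- Let $x=-1$ and $x'=0$. The aligned point lies in $A_0=(0,1]^{K-1}$ exactly when the original lies in box number $\kappa$ of $A_{-1}$. That is the only box that can contain it.
- Let $x=0$ and $x'=-1$. If $\kappa<K$, coordinate $\kappa$ is at most $0$ and is aligned to at most $-1$, so both guards are false. If $\kappa=K$, the point is positive and unchanged, so the guards agree.

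The $K$ boxes of $A_{-1}$ are disjoint, and each is at least as likely as $A_0$. ∎

Letting $r\to\infty$ shows that no smaller constant can replace $K$ in Theorem 1.

## 7 Related Work

**Alignment-based proofs.** The language, the type system and the views come from ShadowDP [9], which builds on LightDP [10] and on self-composition [2]. Lemma 1 and the split-block case of Lemma 2 condense deterministic facts from the appendix of [9]. The shape of $\phi$ appears informally in that paper's overview of Report Noisy Max. CheckDP [8] proves its soundness by translation into ShadowDP.

The closest probabilistic argument is that of Ding, Wang, Zhang and Kifer [4], who work with whole noise vectors and piece together triangular ("acyclic") alignments. Lemma 3 is a form of that idea. Their result is a template for handwritten proofs, and assumes almost-sure termination and that the output determines the number of draws. Our additions are the replay invariant, which extracts a tape map from a typing derivation, and the decomposition by the last switch. We know of no earlier report of the counterexample.

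**Coupling-based proofs.** Barthe, Gaboardi, Grégoire, Hsu and Strub [3] choose a separate coupling for each output, a principle also used by Albarghouthi and Hsu [1]. Our sum over $k$ is an analogous case split, made on the last switch. For Report Noisy Max the two coincide, since the last switch occurs at the returned index.

## 8 Conclusions and Future Work

Under the amended rules, a verified ShadowDP program defines one triangular noise map for each position of the last switch. Each map changes probabilities by a factor of at most $e^\epsilon$, and any further loss comes from overlap between their images. Stable selectors rule out that overlap. Natural next steps are to mechanize this proof and to check whether tools built on ShadowDP generate only stable selectors.

## References

[1] A. Albarghouthi and J. Hsu. Synthesizing coupling proofs of differential privacy. POPL 2018. arXiv:1709.05361.

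[2] G. Barthe, P. R. D'Argenio and T. Rezk. Secure information flow by self-composition. CSFW 2004.

[3] G. Barthe, M. Gaboardi, B. Grégoire, J. Hsu and P.-Y. Strub. Proving differential privacy via probabilistic couplings. LICS 2016. arXiv:1601.05047.

[4] Z. Ding, Y. Wang, D. Zhang and D. Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. PVLDB, 2019. arXiv:1904.12773.

[5] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[6] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[7] D. Kozen. Semantics of probabilistic programs. *Journal of Computer and System Sciences* 22(3), 1981.

[8] Y. Wang, Z. Ding, D. Kifer and D. Zhang. CheckDP: An automated and integrated approach for proving differential privacy or finding precise counterexamples. CCS 2020. arXiv:2008.07485.

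[9] Y. Wang, Z. Ding, G. Wang, D. Kifer and D. Zhang. Proving differential privacy with shadow execution. PLDI 2019. Full version: arXiv:1903.12254.

[10] D. Zhang and D. Kifer. LightDP: Towards automating differential privacy proofs. POPL 2017. arXiv:1607.08228.
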